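\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\DeclarePairedDelimiter\parenv{\lparen}{\rparen}
\DeclarePairedDelimiter\set{\{}{\}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\BCH}{BCH}
\DeclareMathOperator{\Melas}{Melas}

\begin{document}

\title{An Elementary Proof of the Upper Bounds on the Burst-Covering Radius of Binary Primitive BCH and Melas Codes}
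\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sac Himelfarb and Schwartz showed that a long binary primitive BCH code of length $2^m-1$ and designed distance $2e+1$, $e\geq 2$, has burst-covering radius at most $em-\floor{m/2-\log_2(2e-2)}$, and that for $m\geq 3$ the Melas code obeys the bound for $e=2$. Their proof quotes two character-sum estimates that come from the Riemann hypothesis for curves. We give a short self-contained proof of the same bounds, and of the pattern-frequency bounds behind them. Its core is one dimension count, in the spirit of Stepanov and Bombieri, which uses neither curves nor derivatives. For even $m$ the radius bounds need no other estimate, and a classical generating-function step extends them to odd $m$. For $e=2,3$, a parity argument gives the bound $em-\floor{(m-1)/2}$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{overing} codes are usually studied in the Hamming metric~\cite{CohHonLitLob97}. Sac Himelfarb and Schwartz~\cite{SacSch26} introduced a variant in which every word must be turned into a codeword by changes confined to a window of $b$ consecutive positions. The least such $b$ is the burst-covering radius of the code. It measures how long a contiguous block of storage must be read in order to answer a linear query.

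The main result of~\cite{SacSch26} (Theorems 35 and 36 there) concerns two families of binary cyclic codes of length $2^m-1$. Written without distinguishing the parity of $m$, it reads
\begin{align}
b(\BCH(e,m))&\leq em-\floor*{\frac m2-\log_2(2e-2)}, && \text{for } e\geq 2,\ 2^{\ceil{m/2}}>2e-1, \label{eq:bch}\\
b(\Melas(m))&\leq 2m-\floor*{\frac m2-1}, && \text{for } m\geq 3. \label{eq:melas}
\end{align}
The proof relates the radius to runs of zeros in linear-feedback shift-register (LFSR) sequences, and then bounds pattern frequencies by character sums, following Niederreiter~\cite{Nie86}. The difficulty lies in these sums. They are estimated by quoting the Weil-Carlitz-Uchiyama bound~\cite{Wei48,CarUch57} and, after a check of non-degeneracy, its extension to rational functions~\cite{MorMor91}. Both rest on the Riemann hypothesis for curves over finite fields. For patterns of length one the frequency bound is itself an estimate of this kind, so any proof of it has to deal with this step.

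Several elementary approaches to such estimates are known. The method of Stepanov~\cite{Ste69}, as developed by Schmidt~\cite{Sch76} (see also~\cite[Chapter 6]{LidNie97}), splits the trace into two halves and builds an auxiliary polynomial with zeros of high order, which are controlled by hyperderivatives. Kopparty~\cite{Kop26} recently gave a related argument based on pseudopolynomials. Bombieri~\cite{Bom73} replaces derivatives by the Frobenius map, but works on the curve and uses the Riemann-Roch theorem. These arguments first yield a weaker constant. St\"ohr and Voloch~\cite{StoVol86} reach the sharp one directly over large fields of square order, using the theory of Weierstrass points.

Our main contribution is a proof of~\eqref{eq:bch} and~\eqref{eq:melas} that needs none of this machinery. The key step, Lemma~\ref{lem:count}, lists explicit polynomials in one variable and observes that there are too many of them to be independent on a level set of the trace. Only simple zeros are counted, and BCH and Melas codes are treated together. For even $m$ the count already has the constant that~\eqref{eq:bch} and~\eqref{eq:melas} require. We also recover the frequency bounds of~\cite[Theorems 27 and 30]{SacSch26} in full, and improve~\eqref{eq:bch} for $e=3$, and for $e=2$ with $m$ odd.

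The count takes the half trace and the use of distinct degrees from Stepanov and Schmidt, and the use of the Frobenius map from Bombieri. What we add is the choice of polynomials that makes the rest of those methods unnecessary. The other steps are known, and are proved here so that nothing is hidden: the passage to odd $m$ is the classical $L$-function argument~\cite[Chapter 5]{LidNie97}, and the deduction of the radius bounds from the character sums is a condensed form of the one in~\cite{SacSch26}.

Section~\ref{sec:prelim} fixes the notation. The character sums are estimated in Section~\ref{sec:sums}, and applied to LFSR sequences in Section~\ref{sec:patterns}. Section~\ref{sec:radius} proves the bounds on the radius, and Section~\ref{sec:conc} lists two open questions.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $m\geq 2$, $q=2^m$, $n=q-1$, and $\alpha$ is a primitive element of $\F_q$. We write $\Tr$ for the trace to $\F_2$ from the field over which its argument ranges. Words in $\F_2^n$ are identified with polynomials modulo $X^n-1$. A Laurent polynomial is a polynomial in $X$ and $X^{-1}$.

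\begin{definition}[\cite{SacSch26}]
The \emph{burst-covering radius} $b(\cC)$ of $\cC\subseteq\F_2^n$ is the least $b$ such that every word agrees with some codeword outside a window of $b$ cyclically consecutive positions.
\end{definition}

Let $T$ be a finite set of odd integers with $\max T>0$. Let $g\in\F_2[X]$ be the least common multiple of the minimal polynomials of the elements $\alpha^\tau$, $\tau\in T$, and let $r=\deg g\leq m\abs{T}$. We denote by $\cC_T$ the cyclic code of length $n$ generated by $g$, and set
\[
\kappa\eqdef\begin{cases}
\max T-1 & \text{if } \min T>0,\\
\max T-\min T & \text{if } \min T<0.
\end{cases}
\]
The code $\BCH(e,m)$ has $T=\set{1,3,\dots,2e-1}$ and $\kappa=2e-2$. The code $\Melas(m)$ has $T=\set{1,-1}$ and $\kappa=2$.

A binary sequence $(a_k)_{k\geq 0}$ is an \emph{LFSR sequence with connection polynomial} $g=\sum_i g_iX^i$ if $\sum_i g_ia_{k+i}=0$ for all $k\geq 0$. Equivalently, the linear map $\ell:\F_2[X]\to\F_2$ given by $\ell(X^k)=a_k$ vanishes on the multiples of $g$. These multiples form the kernel of $P\mapsto(P(\alpha^\tau))_{\tau\in T}$, so $\ell(P)$ is an $\F_2$-linear function of the values $P(\alpha^\tau)$. Since every linear map $\F_q\to\F_2$ has the form $x\mapsto\Tr(\gamma x)$, we obtain the usual trace representation
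\begin{equation}\label{eq:trace}
a_k=\Tr f(\alpha^k),\qquad f(X)=\sum_{\tau\in T}\gamma_\tau X^\tau,\quad \gamma_\tau\in\F_q.
\end{equation}

\section{Character Sums}
\label{sec:sums}

\subsection{Fields of square order}

On $\F_{Q^2}$, raising to the power $Q$ exchanges the two digits of an exponent: $(x^{i+Qj})^Q=x^{Qi+j}$. A monomial of large degree, but with a small lower digit, therefore becomes a monomial of small degree. This drives the following count.

\begin{lemma}\label{lem:count}
Let $Q\geq 2$ be a power of $2$, let $v,w\geq 0$ be integers, and put $h=v+w$. Let $f$ be a Laurent polynomial over $\F_{Q^2}$ whose largest exponent is $2w+1$ and whose smallest exponent is at least $-2v$. Then
\[
\abs[\Bigg]{\sum_{x\in\F_{Q^2}^*}(-1)^{\Tr f(x)}}\leq 2hQ+2v+1.
\]
\end{lemma}

\begin{IEEEproof}
Fix $c\in\F_2$ and let $Z=\set{x\in\F_{Q^2}^*:\Tr f(x)=c}$. The sum equals $\pm(2\abs{Z}-Q^2+1)$, so it suffices to prove, for both values of $c$, that
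\[
\abs{Z}\leq D\eqdef Q(Q/2+h)+v.
\]
This is trivial if $h\geq Q/2$, so assume $h<Q/2$.

Let $A=f+f^2+f^4+\dots+f^{Q/2}$, so that $\Tr f(x)=A(x)+A(x)^Q$. Both
\[
B=X^{v(Q+1)}A\qquad\text{and}\qquad \widetilde B=X^{v(Q+1)}(A+c)
\]
are polynomials of degree $hQ+Q/2+v$, and $B(x)^Q=\widetilde B(x)$ for $x\in Z$. Consider the following polynomials, where $i,j\geq 0$:
\begin{itemize}
\item[a)] $X^{i+Qj}$, with $i<Q/2$ and $i+Qj\leq D$;
\item[b)] $X^{i+Qj}B$, with $i<Q/2-h$ and $j<Q/2$.
\end{itemize}
Call them $P_1,\dots,P_M$. Their number is
\[
M=\parenv*{\frac Q2\parenv*{\frac Q2+h}+v+1}+\frac Q2\parenv*{\frac Q2-h}=\frac{Q^2}{2}+v+1.
\]
A polynomial in b) has degree $Q(j+h)+(Q/2+v+i)$. This is at most $D$, and its residue modulo $Q$ lies in $[Q/2,Q)$, whereas the residues in a) lie in $[0,Q/2)$. Hence $P_1,\dots,P_M$ have distinct degrees, all at most $D$.

On $Z$, the $Q$-th powers of these polynomials agree with $X^{Qi+j}$ in case a), and with $X^{Qi+j}\widetilde B$ in case b). The former has degree less than $Q^2/2$, because $i<Q/2$ and $j\leq Q/2+h<Q$. The latter has degree at most
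\[
Q(Q/2-h-1)+(Q/2-1)+(hQ+Q/2+v)=Q^2/2+v-1.
\]
Thus, as functions on $Z$, the $M$ powers lie in a space of dimension at most $M-1$. So there are $\beta_\nu\in\F_{Q^2}$, not all zero, with $\sum_\nu\beta_\nu P_\nu(x)^Q=0$ for all $x\in Z$. Raising this to the power $Q$ shows that $\sum_\nu\beta_\nu^QP_\nu$ vanishes on $Z$. This polynomial is non-zero, since the degrees are distinct, and so $\abs{Z}\leq D$.
\end{IEEEproof}

\subsection{All finite fields of characteristic two}

The next step is the classical one. For even $m$, the bounds on the radius do not need it (see Remark~\ref{rem:even}).

\begin{theorem}\label{thm:sums}
Let $f=\sum_{\tau=-u}^{t}\gamma_\tau X^\tau$ have coefficients in $\F_q$, where $u\geq 0$, $t>0$ is odd, and $\gamma_t\neq 0$. Then
\[
\abs[\Bigg]{\sum_{x\in\F_q^*}(-1)^{\Tr f(x)}}\leq
\begin{cases}
(t-1)\sqrt q+1 & \text{if } u=0,\\
(t+u)\sqrt q & \text{if } u>0.
\end{cases}
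\]
\end{theorem}

\begin{IEEEproof}
If $u=0$, put $\delta=t-1$. If $u>0$, put $\delta=t+u$, and omit the point $x=0$ and the polynomials with $P(0)=0$ throughout the proof. Let $S_k=\sum_{x\in\F_{q^k}}(-1)^{\Tr f(x)}$. It suffices to show that $\abs{S_1}\leq\delta\sqrt q$.

For $P=X^d+c_1X^{d-1}+\dots+c_d\in\F_q[X]$ with roots $\rho_1,\dots,\rho_d$, listed with multiplicity, let $\sigma(P)=\sum_i f(\rho_i)\in\F_q$ and $\lambda(P)=(-1)^{\Tr\sigma(P)}$. Since $\lambda$ is multiplicative, unique factorization gives
\[
L(z)\eqdef\sum_{P\text{ monic}}\lambda(P)z^{\deg P}=\prod_{P\text{ monic irreducible}}\parenv*{1-\lambda(P)z^{\deg P}}^{-1}.
\]

Suppose $d>\delta$, and write $p_\tau=\sum_i\rho_i^\tau$. By Newton's identities and since $t$ is odd, $p_1,\dots,p_{t-1}$ and $p_t+c_t$ depend only on $c_1,\dots,c_{t-1}$. If $u>0$, the same identities for the reciprocal polynomial show that $p_{-1},\dots,p_{-u}$ depend only on $c_{d-u},\dots,c_d$, where $d-u>t$. Hence $\sigma(P)$ is $\gamma_tc_t$ plus terms not involving $c_t$, and summing $\lambda(P)$ over $c_t\in\F_q$ gives $0$. Therefore $L(z)=\prod_{i=1}^{\delta}(1-\omega_iz)$ for some $\omega_i\in\C$, possibly zero.

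Comparing the coefficients of $z^k$ in $zL'(z)/L(z)$ for the two products, we get
\[
-\sum_{i=1}^\delta\omega_i^k=\sum_{d\mid k}\ \sum_{\substack{P\text{ monic irreducible}\\ \deg P=d}}d\,\lambda(P)^{k/d}=S_k.
\]
The last equality groups the elements of $\F_{q^k}$ by their minimal polynomial $P$: each of its $d$ roots $x$ satisfies $\Tr_{\F_{q^k}/\F_q}f(x)=(k/d)\sigma(P)$.

Lemma~\ref{lem:count} with $Q=q^k$ gives $S_{2k}=\cO(q^k)$ as $k\to\infty$. So the series
\[
\sum_{k\geq 1}S_{2k}z^k=-\sum_{i=1}^\delta\frac{\omega_i^2z}{1-\omega_i^2z}
\]
converges for $\abs{z}<1/q$. The right-hand side has a pole at $\omega_i^{-2}$ whenever $\omega_i\neq 0$, because terms with the same pole are equal and cannot cancel. Thus $\abs{\omega_i}\leq\sqrt q$ for all $i$, and $\abs{S_1}\leq\delta\sqrt q$.
\end{IEEEproof}

\section{Pattern Frequencies in LFSR Sequences}
\label{sec:patterns}

We keep $T$, $g$ and $\kappa$ as in Section~\ref{sec:prelim}. The two cases of the next theorem give~\cite[Theorems 27 and 30]{SacSch26}.

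\begin{theorem}\label{thm:patterns}
Suppose every $\alpha^\tau$, $\tau\in T$, has degree $m$ over $\F_2$. Let $(a_k)$ be a non-zero LFSR sequence with connection polynomial $g$, let $y\in\F_2^s$ with $1\leq s\leq m$, and let $N$ be the number of $0\leq k<n$ with $(a_k,\dots,a_{k+s-1})=y$. Then
\[
\abs*{N-\frac{n}{2^s}}\leq\parenv*{1-\frac1{2^s}}W,\qquad\text{where }
W=\begin{cases}
\kappa\sqrt q+1 & \text{if } \min T>0,\\
\kappa\sqrt q & \text{if } \min T<0.
\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
Take $f\neq 0$ as in~\eqref{eq:trace}. Expanding the product and substituting $x=\alpha^k$,
\[
2^sN=\sum_{k=0}^{n-1}\prod_{j=0}^{s-1}\parenv*{1+(-1)^{y_j+a_{k+j}}}
=n+\sum_{\emptyset\neq J\subseteq\set{0,\dots,s-1}}\pm\sum_{x\in\F_q^*}(-1)^{\Tr f_J(x)},
\]
where $f_J=\sum_{\tau\in T}\gamma_\tau\parenv[\big]{\sum_{j\in J}\alpha^{\tau j}}X^\tau$. As $\alpha^\tau$ has degree $m\geq s$, none of the sums $\sum_{j\in J}\alpha^{\tau j}$ is zero. So $f_J\neq 0$, and its exponents lie in $T$. If they are all negative, substitute $x\mapsto x^{-1}$, which replaces $T$ by $-T$ and preserves $\kappa$. Theorem~\ref{thm:sums} now bounds each of the $2^s-1$ inner sums by $W$.
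\end{IEEEproof}

\begin{corollary}\label{cor:patterns}
If $\kappa\geq 2$ and $1\leq s\leq m/2-\log_2\kappa$, then every non-zero LFSR sequence with connection polynomial $g$ contains every pattern of length $s$.
\end{corollary}

\begin{IEEEproof}
We have $2^s\kappa\leq\sqrt q$, so $\abs{\tau}\leq\kappa+1<\sqrt q+1$ for $\tau\in T$. If $\alpha^\tau$ lay in a proper subfield $\F_{2^d}$, then $n$ would divide $\abs{\tau}(2^d-1)$, which is positive and less than $(\sqrt q+1)(\sqrt q-1)=n$. Hence Theorem~\ref{thm:patterns} applies, and
\[
2^sN\geq q-1-(2^s-1)(\kappa\sqrt q+1)=(q-2^s\kappa\sqrt q)+(\kappa\sqrt q-2^s).
\]
The first term on the right is non-negative and the second is positive.
\end{IEEEproof}

\section{Burst-Covering Radius of BCH Codes and Melas Codes}
\label{sec:radius}

Only one direction of the characterization in~\cite[Corollary 24]{SacSch26} is needed, and it has a direct proof.

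\begin{lemma}\label{lem:runs}
Let $0\leq s<r$. If every non-zero LFSR sequence with connection polynomial $g$ contains $s$ consecutive zeros, then $b(\cC_T)\leq r-s$.
\end{lemma}

\begin{IEEEproof}
Given a word $Y(X)$, let $\ell(P)$ be the coefficient of $X^{r-1}$ in $PY\bmod g$. This linear map vanishes on the multiples of $g$, so $a_k=\ell(X^k)$ is an LFSR sequence with connection polynomial $g$. Whether or not it is the zero sequence, there is $0\leq k<n$ with $a_k=\dots=a_{k+s-1}=0$.

Let $E=X^kY\bmod g$. If $\deg E=r-1-j$ with $0\leq j<s$, then $X^{k+j}Y\bmod g=X^jE$ has degree $r-1$, contradicting $a_{k+j}=0$. So $\deg E<r-s$. Since $Y\equiv X^{n-k}E\pmod g$, the word $Y-X^{n-k}E$ is a codeword, and it agrees with $Y$ outside a window of $r-s$ positions.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For $e\geq 2$ and $m\geq 2$,
\[
b(\BCH(e,m))\leq em-\floor*{\frac m2-\log_2(2e-2)}=
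\begin{cases}
m\parenv*{e-\frac12}+\ceil{\log_2(e-1)}+1 & \text{if } 2\mid m,\\
m\parenv*{e-\frac12}+\ceil*{\log_2(e-1)+\frac12}+\frac12 & \text{if } 2\nmid m.
\end{cases}
\]
For $m\geq 3$,
\[
b(\Melas(m))\leq 2m-\floor*{\frac m2-1}=
\begin{cases}
\frac32m+1 & \text{if } 2\mid m,\\
\frac32m+\frac32 & \text{if } 2\nmid m.
\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
Let $s=\max\set{0,\floor{m/2-\log_2\kappa}}$, where $\kappa=2e-2$ for the BCH code and $\kappa=2$ for the Melas code. Since $\alpha$ is a root of $g$, we have $s<m\leq r$. The hypothesis of Lemma~\ref{lem:runs} is trivial if $s=0$, and otherwise holds by Corollary~\ref{cor:patterns}. Thus the radius is at most $r-s\leq m\abs{T}-s$.
\end{IEEEproof}

The proof is now complete. In two cases it can be shortened further.

\begin{remark}\label{rem:even}
For even $m$, Lemma~\ref{lem:count} with $Q=\sqrt q$ may replace Theorem~\ref{thm:sums} in the proof of Theorem~\ref{thm:main}. For BCH codes, $v=0$ and $w\leq e-1$ give the same value $W=(2e-2)Q+1$. For Melas codes, $v=1$ and $w=0$ give $W=2Q+3$. This still forces $N>0$, because $2^s=Q/2$ and $(Q/2-1)(2Q+3)=q-Q/2-3<n$.
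\end{remark}

\begin{remark}\label{rem:parity}
For $e\in\set{2,3}$, the Chevalley-Warning parity argument (see~\cite[Chapter 6]{LidNie97}) replaces Sections~\ref{sec:sums} and~\ref{sec:patterns} altogether. Let $s=\floor{(m-1)/2}$ and take $f$ as in~\eqref{eq:trace}. Since $x^3=x\cdot x^2$ and $x^5=x\cdot x^4$, each $\Tr f(\alpha^jx)$ has degree at most $2$ in the $m$ binary coordinates of $x$. The Boolean function $\prod_{j=0}^{s-1}(1+\Tr f(\alpha^jx))$ thus has degree less than $m$, so it equals $1$ at an even number of points. One of them is $x=0$, hence another is some $x=\alpha^k$, and then $a_k=\dots=a_{k+s-1}=0$. Lemma~\ref{lem:runs} gives
\[
b(\BCH(e,m))\leq em-\floor*{\frac{m-1}{2}},\qquad e\in\set{2,3}.
\]
This equals~\eqref{eq:bch} when $e=2$ and $m$ is even, and is smaller otherwise.
\end{remark}

\section{Conclusion}
\label{sec:conc}

We proved the upper bounds of~\cite{SacSch26} on the burst-covering radius of binary primitive BCH and Melas codes, along with the underlying frequency bounds, without quoting any estimate on character sums or any result on curves.

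Two questions seem natural. The first is whether a count as short as Lemma~\ref{lem:count} gives the constant of Theorem~\ref{thm:sums} directly when $m$ is odd. The second is the true value of the radius. For Melas codes, the lower bound was recently raised to $m+\frac12\log_2m-\cO(1)$ in~\cite{SacSch26b}, which is still far from~\eqref{eq:melas}.

\end{document}
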